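# On Bounding Maximum Modularity by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Upper bounds on the modularity of a graph are commonly obtained by relaxing the integer linear program of Brandes et al. We determine how large a linear relaxation must be to give a non-trivial bound. Fix $0<\varepsilon\le s\le 1/2$. Among all linear relaxations whose constraints do not depend on the input graph, the smallest one that returns at most $1-\varepsilon$ on every $n$-node graph of maximum modularity at most $s$ has
$$\exp\big(n^{\Theta(\varepsilon/\log(1/s))}\big)$$
inequalities. No complexity assumption is used. In particular, every such relaxation of polynomial size has additive gap $1-o(1)$. For sparse random graphs, including planted partitions, we also show that branching on the variables of the integer program takes $2^{\Omega(n)}$ steps to prove any constant bound below $1$. This holds even if all valid inequalities on a small polynomial number of nodes are added.

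## 1 Introduction

Modularity [1] is among the most widely used objectives for graph clustering. Brandes et al. [2] proved that maximizing it is $\mathcal{NP}$-hard and formulated the problem as an integer linear program (ILP). Linear programming has since become a standard way to assess a clustering. The relaxed program often gives excellent bounds on small networks [3], and exact solvers combine it with branching and cutting planes [4,5]. Many further valid inequalities are known from clique partitioning [6].

The worst-case guarantees for general graphs have a different source. Multiplicative approximation is $\mathcal{NP}$-hard on multigraphs [7], so attention has turned to additive error. The errors $0.42084$ [8] and $0.3790$ [9] are both achieved by semidefinite programming. We ask whether a linear program can do the same, possibly with more inequalities or entirely different variables.

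Consider the following modest task: given a graph of maximum modularity at most $s$, certify that no clustering exceeds $1-\varepsilon$. For fixed $0<\varepsilon\le s\le1/2$, we prove that a relaxation with graph-independent constraints needs $\exp(n^{\Omega(\varepsilon/\log(1/s))})$ inequalities for this task, and that $\exp(n^{O(\varepsilon/\log(1/s))})$ suffice. Hence reducing the trivial additive gap from $1$ to $1-\varepsilon$ takes size $\exp(n^{\Theta(\varepsilon/\log(1/\varepsilon))})$. For small $\varepsilon$, the upper bound is attained by adding one explicit family of inequalities to the program of [2]. The construction behind the lower bound also gives an exponential lower bound for branch-and-bound on sparse random graphs.

The closest earlier work concerns cut problems. Charikar, Makarychev and Makarychev [10] proved gaps for polynomially many Sherali–Adams rounds. For constraint satisfaction problems, such gaps transfer to all linear relaxations [11,12]. In the other direction, O'Donnell and Schramm [13] and Hopkins, Schramm and Trevisan [14] showed that subexponential linear programs give non-trivial bounds for Max-Cut. We use ideas from all of these papers and indicate where.

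A lower bound with some positive exponent is within reach of those methods. However, the distributions in [10] are obtained by rounding vectors. This costs a square root and leads to an exponent that is at best quadratic in $\varepsilon$. Our main technical contribution is a construction without that loss. It starts from the Potts model and cancels its long-range correlations exactly, using signed corrections too small to make a probability negative.

Section 2 fixes the model, and Sect. 3 collects facts about sparse random graphs. The lower bound is proved in Sect. 4 and the matching upper bound in Sect. 5. Section 6 returns to the integer program, and Sect. 7 lists open questions. The lemmas are proved in the appendices.

## 2 Preliminaries

Graphs $G=(V,E)$ are simple, with $V=\{1,\dots,n\}$ and $m\ge1$ edges. Isolated nodes are allowed and do not affect modularity. Logarithms are natural. The parameters $\varepsilon,s,d,r$ are fixed while $n\to\infty$, and *w.h.p.* means with probability tending to $1$.

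### 2.1 Modularity

Put $\pi_v:=\deg(v)/2m$. Let $W_{uv}:=1/2m$ if $\{u,v\}\in E$, and $W_{uv}:=0$ otherwise. For a symmetric matrix $X$ define
$$q_G(X):=\sum_{u,v\in V}(W_{uv}-\pi_u\pi_v)X_{uv}.\tag{1}$$
The *modularity* $q_G(\mathcal C)$ of a clustering $\mathcal C$ is the value of (1) when $X_{uv}$ indicates whether $u$ and $v$ share a cluster. It lies in $[-1/2,1]$, see [2]. Its maximum is denoted by $q^*(G)$ and is non-negative. We will use the identity
$$1-q_G(X)=\sum_{u,v}W_{uv}(1-X_{uv})+\sum_{u,v}\pi_u\pi_vX_{uv}.\tag{2}$$

### 2.2 Linear Relaxations

The ILP of [2] maximizes (1) over symmetric $0/1$ matrices with unit diagonal, subject to transitivity constraints on triples of nodes. The graph enters only through the objective. Following [11], we keep this feature and leave everything else free.

**Definition 1.** *A* linear relaxation of size $R$ *for $n$-node graphs consists of*

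- *a polyhedron $P$ of any dimension, given by $R$ inequalities and any number of equations,*
- *a point $w^{\mathcal C}\in P$ for each clustering $\mathcal C$, and*
- *an affine function $\ell_G$ for each graph $G$, with $\ell_G(w^{\mathcal C})=q_G(\mathcal C)$ for all $\mathcal C$.*

*Its* value *on $G$ is $\mathrm{LP}(G):=\sup_P\ell_G$. Its* additive gap *is $\max_G(\mathrm{LP}(G)-q^*(G))$.*

Some restriction on how $P$ depends on $G$ is necessary, since otherwise the single inequality $\ell_G\le q^*(G)$ would do.

**Problem 1** *Determine the least size $R_n(\varepsilon,s)$ of a linear relaxation with $\mathrm{LP}(G)\le1-\varepsilon$ for all $n$-node graphs satisfying $q^*(G)\le s$.*

### 2.3 Local Clusterings

A *$k$-local clustering* assigns to every set $K$ of at most $k$ nodes a probability distribution on the partitions of $K$, such that these distributions agree under restriction to subsets. Its matrix $X$ records the probability that $u$ and $v$ are together. Let $S_k$ be the set of all such matrices.

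A point of $S_k$ satisfies every valid inequality that involves at most $k$ nodes. It also survives $\lfloor(k-3)/2\rfloor$ Sherali–Adams rounds [15] applied to the ILP, because each lifted constraint involves at most $k$ nodes.

Let $r\ge2$ be a power of two, and let $\Gamma$ be the vector space over $\mathbb F_2$ with $r$ elements. Its characters are $\chi_\xi(z):=(-1)^{\xi\cdot z}$. A *$k$-local $r$-coloring* is a family of distributions on $\Gamma^K$, $|K|\le k$, that agree under restriction. Grouping nodes by color turns it into a $k$-local clustering.

## 3 Structural Observations

Fix $d\ge4$. In a *sparse random graph with parameter $d$*, edges appear independently, each with probability at most $d/n$, and the expected number of edges is at least $n$. Examples are $G(n,d/n)$ and planted partition graphs of constant average degree greater than two. Fix also $0<\alpha\le1/2$, and set
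$$\eta:=\frac{8\log d}{\log n},\qquad D:=\Big\lceil\frac8\alpha\log(1+\alpha^{-2})\Big\rceil .$$
Let $L$ be the largest even integer with $L\le1/(25\eta)$. Thus $D$ is constant and $L\to\infty$. Throughout, $n$ is sufficiently large.

**Lemma 1.** *W.h.p., a sparse random graph $G$ satisfies $\sum_v\pi_v^2\le2d^2/n$ and has at most $n^{3/2}$ ordered pairs of nodes at distance at most $3/\eta$. Moreover, it has a spanning subgraph $G_0$ with at least $(1-\alpha/2)m$ edges such that*

*(a) all degrees are at most $\Delta:=\lceil16d^2/\alpha\rceil$,*

*(b) every cycle has more than $3/\eta$ edges,*

*(c) every set of $j\le\sqrt n$ nodes spans at most $(1+\eta)j$ edges.*

From now on $E(U)$ denotes the set of edges of $G_0$ inside $U$. Put
$$\varphi(U):=|E(U)|-(1+2\eta)|U|.$$
A set $U$ with $|U|\le\sqrt n$ is *closed* if $\varphi(U')<\varphi(U)$ for all $U'\supsetneq U$ with $|U'|\le\sqrt n$. Closures, and long paths in sparse subgraphs, are familiar tools for integrality gaps [10,16,17]. We need them in the following form.

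**Lemma 2.** *(a) Every set $K$ with $|K|\le\sqrt n$ lies in a closed set of at most $2|K|/\eta$ nodes.*

*(b) The empty set is closed. So is every pair of nodes that are adjacent in $G_0$ or at distance more than $3/\eta$.*

*(c) Let $U$ be closed, $U\subseteq U'$ and $|U'|\le\sqrt n$. Let $H\subseteq E(U')\setminus E(U)$ be non-empty, and suppose that no node outside $U$ has degree one in $H$. Then $H$ contains a path with $4L$ edges whose inner nodes lie outside $U$ and have degree two in $H$.*

Our corrections will be attached to paths of length $L$. Every long path must carry a correction, but no path may carry too many.

**Lemma 3.** *There is a set of paths in $G_0$, called* bars, *each with $L$ edges, such that*

*(a) every path or cycle with $t\ge L$ edges contains at most $2t/D$ bars,*

*(b) every path with $4L$ edges contains a bar whose nodes are all more than $L$ steps from both ends of the path.*

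These three lemmas are proved in Appendix A.

## 4 The Lower Bound

Let $\theta:=1-\alpha$ and define, for $z\in\Gamma$,
$$f(z):=1+\theta\sum_{\xi\ne0}\chi_\xi(z)=\alpha+\theta r\,\mathbf 1[z=0].$$
On a tree, $\prod_{\{u,v\}}f(x_u+x_v)$ is the density, with respect to the uniform distribution, of the following random coloring. Each edge copies the color with probability $\theta$, and otherwise a fresh color is drawn.

On subgraphs of $G_0$ these products are not consistent. A path of length $t$ through omitted nodes leaves a correlation $\theta^t$ between its ends. The correlation is small, but consistency has to be exact, so we cancel it.

A *charged bar* is a bar together with a *charge* $\xi\in\Gamma\setminus\{0\}$. Its first and last edges are its *pins*. A set $\mathcal B$ of charged bars is *admissible* if their union has maximum degree at most two and any two bars that share a node have the same charge. For admissible $\mathcal B$ and an edge $e$, let
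$$f_e^{\mathcal B}:=\begin{cases}f&\text{if $e$ lies on no bar of $\mathcal B$,}\\ \theta\chi_\xi&\text{if $e$ is a pin of a bar of $\mathcal B$ with charge $\xi$,}\\ \theta\chi_\xi f&\text{if $e$ lies on a bar of $\mathcal B$ with charge $\xi$, but is a pin of none.}\end{cases}\tag{3}$$
All three functions have Fourier coefficient $\theta$ at $\xi$. For $U\subseteq V$ and $x\in\Gamma^U$ define
$$p_U(x):=\sum_{\mathcal B}(-1)^{|\mathcal B|}\prod_{e=\{u,v\}\in E(U)}f_e^{\mathcal B}(x_u+x_v),\tag{4}$$
where $\mathcal B$ ranges over the admissible sets of charged bars in $G_0[U]$, including the empty set.

**Lemma 4.** *Let $U$ be closed, $U\subseteq U'$ and $|U'|\le\sqrt n$. Averaging $p_{U'}$ over the colors of $U'\setminus U$ gives $p_U$.*

The proof, in Appendix A, pairs off the unwanted terms by inserting or deleting one bar. The next lemma, also proved there, rests on the fact that the term $\mathcal B=\emptyset$ outweighs all others at every single coloring.

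**Lemma 5.** *If $|U|\le e^{\alpha L/12}$, then $p_U(x)>0$ for all $x\in\Gamma^U$.*

Together they show that, locally, a sparse random graph appears to have an almost perfect clustering.

**Theorem 1.** *Fix $d\ge4$, $0<\varepsilon\le1$ and a power of two $r\ge2$. Let $k:=\lfloor n^{\varepsilon/(5000\log d)}\rfloor$. W.h.p., a sparse random graph $G$ with parameter $d$ has a $k$-local $r$-coloring whose matrix satisfies*
$$q_G(X)\ge1-\frac1r-\varepsilon .$$

*Proof* Take $\alpha:=\varepsilon/2$ and assume the conclusions of Lemma 1. Since $L\ge\log n/(200\log d)-2$, for large $n$ we have
$$2k/\eta\le e^{\alpha L/12}\le\sqrt n/2 .$$
Given $K$ with $|K|\le k$, choose a closed set $U\supseteq K$ of at most $2k/\eta$ nodes. By Lemma 5, $p_U$ is positive. By Lemma 4, applied to the closed set $\emptyset$, its average is $p_\emptyset=1$. So $p_U$ is a probability density, and we assign to $K$ its marginal on $K$.

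If $U_1$ and $U_2$ are two choices for $U$, then $p_{U_1}$ and $p_{U_2}$ are both marginals of $p_{U_1\cup U_2}$ by Lemma 4. Hence the distribution on $K$ does not depend on the choice. A choice for $K$ is also a choice for each of its subsets, so the distributions agree under restriction.

By Lemma 2(b), $X_{uv}=f(0)/r\ge\theta$ on the edges of $G_0$, and $X_{uv}=1/r$ for nodes at distance more than $3/\eta$. By Cauchy–Schwarz, the sum of $\pi_u\pi_v$ over all closer pairs is at most $n^{3/4}\sum_v\pi_v^2=o(1)$. Therefore
$$q_G(X)\ge(1-\alpha/2)\,\theta-1/r-o(1)\ge1-1/r-\varepsilon.\qquad\square$$

To pass to arbitrary relaxations we use the lifting method of [11,12]. Encoding colors by bits would lose a factor $\log r$ in the exponent. Appendix A therefore gives a direct proof for $r$ colors, based on the rectangle decomposition of Göös, Pitassi and Watson [18].

**Lemma 6.** *Fix $r$, and let $\nu$ be large and $2\le k\le\sqrt\nu$. Suppose that a graph $G$ on $\nu$ nodes has a $k$-local $r$-coloring with $q_G(X)\ge c+\gamma$, where $\gamma>0$. Let $n\ge\nu^{25}$. If a linear relaxation of size $R$ has value at most $c$ on every $n$-node graph consisting of a copy of $G$ and isolated nodes, then*
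$$R+1\ge\gamma\,\nu^{k/2}/2 .$$
*This holds even if the points $w^{\mathcal C}$ are required only for clusterings with at most $r$ clusters.*

**Theorem 2.** *There is an absolute constant $c_0>0$ such that for all $\varepsilon,s\in(0,1/2]$ and all sufficiently large $n$,*
$$R_n(\varepsilon,s)\ge\exp\big(n^{c_0\varepsilon/\log(1/s)}\big).$$

*Proof* McDiarmid and Skerman [19] proved that there is an absolute constant $b$ such that w.h.p. $q^*(G(\nu,d/\nu))\le b/\sqrt d$. Put $d:=\max\{4,(b/s)^2\}$, so that $\log d=O(\log(1/s))$. Let $\nu:=\lfloor n^{1/25}\rfloor$.

Apply Theorem 1 with $\varepsilon/3$ and a fixed $r\ge3/\varepsilon$. We obtain a graph $G$ on $\nu$ nodes with $q^*(G)\le s$ and a $k$-local $r$-coloring of value at least $1-2\varepsilon/3$, where $k=\lfloor\nu^{\varepsilon/(15000\log d)}\rfloor$. Lemma 6 with $c=1-\varepsilon$ and $\gamma=\varepsilon/3$ gives $R_n(\varepsilon,s)\ge e^k$ for large $n$. $\square$

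### 4.1 Special Case: Two Clusters

Brandes et al. [2] also proved hardness for clusterings with at most two clusters. Such clusterings have modularity at most $1/2$. The proof of Theorem 2, with $r=2$ and $c=1/2-\varepsilon$, shows that small relaxations cannot improve on this trivial bound either.

**Corollary 1.** *Fix $\varepsilon,s\in(0,1/4]$. A linear relaxation for clusterings with at most two clusters that has value at most $1/2-\varepsilon$ whenever $q^*(G)\le s$ has size at least $\exp(n^{c_0\varepsilon/\log(1/s)})$ for large $n$.*

## 5 A Matching Relaxation

Let $Q_k$ be the set of symmetric matrices with entries in $[0,1]$ and unit diagonal that satisfy the transitivity constraints and
$$\sum_{u,v}b_ub_vX_{uv}\ge0\qquad\text{for all }b\in\mathbb Z^V\text{ with }\|b\|_1\le k.\tag{5}$$
For a clustering, the left-hand side equals $\sum_{C\in\mathcal C}(\sum_{u\in C}b_u)^2$, so the inequalities are valid. They are close relatives of the 2-partition inequalities of [6]. With objective (1), $Q_k$ is a linear relaxation of size at most $(2n+1)^k+O(n^3)$. Its points are approximately positive semidefinite.

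**Lemma 7.** *If $X\in Q_k$ with $k\ge2$, then $a^{\mathsf T}Xa\ge-\|a\|_1^2/(k-1)$ for all $a\in\mathbb R^V$.*

Graphs of low modularity contain large expanders [20]. We need a spectral version with polynomial dependence on $s$, which also controls negative eigenvalues.

**Lemma 8.** *There is an absolute constant $c_1>0$ with the following property. Suppose $q^*(G)\le s\le1/2$ and $\sum_v\pi_v^2\le s$, and put $\tau:=s^{c_1}$. Then $G$ has a subgraph with at least $m/100$ edges and no isolated nodes on which either the simple or the lazy random walk has second largest eigenvalue at most $\tau$ and at most $1/s$ eigenvalues below $-\tau$.*

Both lemmas are proved in Appendix B. As in [13,14], we now compare two rates. The inequalities force correlations to decay slowly along a random walk, whereas expansion forces them to decay quickly.

**Theorem 3.** *There are absolute constants $C,\delta_0>0$ with the following property. Let $0<\varepsilon\le s\le1/2$ and $\delta:=\varepsilon/\log(1/s)\le\delta_0$. Let $n$ be large and $k:=\lceil n^{2C\delta}\rceil$. Then $q_G(X)\le1-\varepsilon$ for all $X\in Q_k$ and all $G$ with $q^*(G)\le s$.*

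*Proof* Put $\varepsilon':=10^4\varepsilon$ and $C:=16\cdot10^4/c_1$. Since $\varepsilon/\log(1/\varepsilon)\le\delta$, we can choose $\delta_0$ so that $C\delta<1$ and $\varepsilon'\le1/4$.

Suppose that $q_G(X)>1-\varepsilon$. By (2), $\sum_v\pi_v^2<\varepsilon\le s$, so Lemma 8 applies. Let $T$ be the transition matrix of the walk it provides, and $\sigma$ the stationary distribution. Passing to the subgraph multiplies edge and node probabilities by at most $100$, and lazy steps have $X_{uu}=1$. Hence (2) gives
$$\sum_{u,v}\sigma_uT_{uv}X_{uv}-\sum_{u,v}\sigma_u\sigma_vX_{uv}\ge1-\varepsilon'.\tag{6}$$

Let $1=\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $T$. Let $g_1\equiv1,g_2,\dots$ be corresponding eigenfunctions, orthonormal with respect to $\sigma$. Define
$$x_i:=\sum_{u,v}\sigma_u\sigma_v\,g_i(u)g_i(v)X_{uv}.$$
Since $\sum_u\sigma_u|g_i(u)|\le1$, Lemma 7 gives $-1/(k-1)\le x_i\le1$. The expansion $(T^t)_{vu}=\sigma_u\sum_i\lambda_i^tg_i(v)g_i(u)$ shows that $\sum_ix_i=1$ and that the left-hand side of (6) equals $\sum_{i\ge2}\lambda_ix_i$.

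Let $J:=\{1\}\cup\{i:\lambda_i<-\tau\}$, so that $|J|\le1+1/s$. Put
$$M_t:=\sum_{i\notin J}\lambda_i^tx_i,\qquad\kappa:=\frac{17|J|}{k-1}.$$
The preceding facts yield
$$M_0\le1+\frac{|J|}{k-1},\qquad M_1\ge1-\varepsilon'-\kappa,\qquad M_t\le n\tau^t.\tag{7}$$

For $\beta\in[0,1]$ and a node $v$, consider the vector
$$a^v_u:=\sigma_u\sum_{i\notin J}(\lambda_i^t-\beta)g_i(v)g_i(u).$$
The same sum over all $i$ is row $v$ of $T^t-\beta I$, which has $\ell_1$-norm at most $2$. The terms with $i\in J$ together have $\ell_1$-norm at most $2(\sum_{i\in J}g_i(v)^2)^{1/2}$. Hence $\sum_v\sigma_v\|a^v\|_1^2\le16|J|$. By orthonormality,
$$\sum_v\sigma_v\,(a^v)^{\mathsf T}Xa^v=M_{2t}-2\beta M_t+\beta^2M_0 .$$
Lemma 7 and (7) now give $M_{2t}\ge2\beta M_t-\beta^2-\kappa$. In particular,
$$M_t\ge\beta\quad\Longrightarrow\quad M_{2t}\ge\beta^2-\kappa.\tag{8}$$

Let $t_*$ be the least power of two with $\tau^{t_*}\le n^{-2}$. Then $t_*\le4\log n/(c_1\log(1/s))$. Put $\beta_t:=e^{-2\varepsilon'(2t-1)}$, so that $\beta_t\ge n^{-C\delta}$ for $t\le t_*$. For large $n$ we have $\kappa\le\varepsilon'n^{-C\delta}/2$.

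By (7), $M_1\ge1-3\varepsilon'/2\ge\beta_1$. If $M_t\ge\beta_t$ and $2t\le t_*$, then (8) gives
$$M_{2t}\ge e^{2\varepsilon'}\beta_{2t}-\kappa\ge\beta_{2t}.$$
By induction, $M_{t_*}\ge n^{-C\delta}>1/n$. This contradicts $M_{t_*}\le n\tau^{t_*}\le1/n$. $\square$

We can now answer Problem 1.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ such that for all $0<\varepsilon\le s\le1/2$ and all sufficiently large $n$,*
$$\exp\big(n^{c_0\varepsilon/\log(1/s)}\big)\le R_n(\varepsilon,s)\le\exp\big(n^{C_0\varepsilon/\log(1/s)}\big).$$

*Proof* The lower bound is Theorem 2. If $\delta\le\delta_0$, the upper bound follows from Theorem 3 and the size of $Q_k$. Otherwise, take the simplex with one variable per clustering. It is exact and has size at most $n^n\le\exp(n^2)$, which suffices once $C_0\ge2/\delta_0$. $\square$

**Corollary 2.** *For fixed $0<\varepsilon\le1/2$, the least size of a linear relaxation with additive gap at most $1-\varepsilon$ is $\exp(n^{\Theta(\varepsilon/\log(1/\varepsilon))})$. Every family of linear relaxations of size $\exp(n^{o(1)})$ has additive gap at least $1-o(1)$.*

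*Proof* A relaxation with gap at most $1-\varepsilon$ has size at least $R_n(\varepsilon/2,\varepsilon/2)$. Conversely, take the relaxation from Theorem 4 with $s=\varepsilon$. Its value never exceeds $1$, and it is at most $1-\varepsilon$ when $0\le q^*(G)\le\varepsilon$. So its gap is at most $1-\varepsilon$. $\square$

## 6 The Integer Program Revisited

An exact solver adapts to its input by branching, which Definition 1 does not cover. Consider a finite binary tree in which each inner vertex branches into $X_{uv}=0$ and $X_{uv}=1$ for some $u\ne v$. The tree may depend on $G$ in any way. We say that it *proves the bound $c$ over $S_k$* if, at every leaf, all $X\in S_k$ satisfying the equations on the path to that leaf have $q_G(X)\le c$. This gives the solver every cutting plane on at most $k$ nodes for free.

**Theorem 5.** *Fix $d\ge4$ and $0<\varepsilon\le1$, and let $k:=\lfloor n^{\varepsilon/(15000\log d)}\rfloor$. For a sparse random graph with parameter $d$, w.h.p. every tree that proves the bound $1-\varepsilon$ over $S_k$ has at least $2^{\lfloor\varepsilon^2n/(400d^2)\rfloor}$ leaves.*

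*Proof* Theorem 1 gives $X\in S_k$ with $q_G(X)\ge1-2\varepsilon/3$. Let $\mathcal P$ be a partition of a set $Z\subseteq V$. Modify every local distribution by removing the nodes of $Z$ from their clusters and grouping them according to $\mathcal P$. The resulting matrix $X^{\mathcal P}$ lies in $S_k$.

Write $\pi(Z):=\sum_{v\in Z}\pi_v$. The first sum in (2) grows by at most $2\pi(Z)$ and the second by at most $\pi(Z)^2$. If $|Z|\le\varepsilon^2n/(200d^2)$, then Lemma 1 and Cauchy–Schwarz give $\pi(Z)\le\varepsilon/10$. In that case $q_G(X^{\mathcal P})>1-\varepsilon$.

Descend from the root, starting with $Z=\emptyset$. At a branching on $X_{uv}$ with $u,v\in Z$, follow the child that agrees with $\mathcal P$. Otherwise assume $v\notin Z$. If $u\notin Z$, add $u$ as a singleton. Then add $v$ either to the cluster of $u$ or as a singleton, so that both children can be followed.

Throughout, $X^{\mathcal P}$ satisfies all equations on the current path. After $j$ two-way steps we have $|Z|\le2j$, so no leaf is reached while $j\le\varepsilon^2n/(400d^2)$. Different choices lead to disjoint subtrees, which proves the claim. $\square$

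For large $d$, the graph $G(n,d/n)$ has maximum modularity close to $0$ [19]. Even so, such a solver needs exponentially many steps to exclude a clustering of modularity $0.99$.

## 7 Conclusion

For $\varepsilon\le s\le1/2$, we have determined the size of the smallest graph-independent linear relaxation that separates modularity $s$ from $1-\varepsilon$, up to a constant factor in the exponent of $n$. Polynomial-size relaxations give no constant improvement on the trivial additive guarantee. The good bounds observed in practice must therefore come from the size or structure of the networks concerned.

Several questions remain. We have not tried to bring the constants $c_0$ and $C_0$ together. Our upper bound does not show whether subexponential linear programs can match the semidefinite guarantees of [8,9]. Finally, the column generation formulation of [4] has exponential size and is not limited by Theorem 2.

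## References

1. Newman, M.E.J., Girvan, M.: Finding and evaluating community structure in networks. Physical Review E **69** (2004) 026113
2. Brandes, U., Delling, D., Gaertler, M., Görke, R., Hoefer, M., Nikoloski, Z., Wagner, D.: On finding graph clusterings with maximum modularity. In: Proc. WG (2007)
3. Agarwal, G., Kempe, D.: Modularity-maximizing graph communities via mathematical programming. European Physical Journal B **66** (2008)
4. Aloise, D., Cafieri, S., Caporossi, G., Hansen, P., Perron, S., Liberti, L.: Column generation algorithms for exact modularity maximization in networks. Physical Review E **82** (2010)
5. Aref, S., Mostajabdaveh, M., Chheda, H.: Bayan algorithm: Detecting communities in networks through exact and approximate optimization of modularity. Physical Review E **110** (2024)
6. Grötschel, M., Wakabayashi, Y.: Facets of the clique partitioning polytope. Mathematical Programming **47** (1990)
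7. Dinh, T.N., Li, X., Thai, M.T.: Network clustering via maximizing modularity: Approximation algorithms and theoretical limits. arXiv:1602.01016
8. Kawase, Y., Matsui, T., Miyauchi, A.: Additive approximation algorithms for modularity maximization. arXiv:1601.03316
9. García-Soriano, D., Miyauchi, A.: Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453
10. Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. In: Proc. STOC (2009)
11. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM **63** (2016)
12. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proc. STOC (2017)
13. O'Donnell, R., Schramm, T.: Sherali–Adams strikes back. In: Proc. CCC (2019)
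14. Hopkins, S.B., Schramm, T., Trevisan, L.: Subexponential LPs approximate Max-Cut. In: Proc. FOCS (2020)
15. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics **3** (1990)
16. Arora, S., Bollobás, B., Lovász, L., Tourlakis, I.: Proving integrality gaps without knowing the linear program. Theory of Computing **2** (2006)
17. Benabbas, S., Georgiou, K., Magen, A., Tulsiani, M.: SDP gaps from pairwise independence. Theory of Computing **8** (2012)
18. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: Proc. FOCS (2017)
19. McDiarmid, C., Skerman, F.: Modularity of Erdős–Rényi random graphs. Random Structures & Algorithms **57** (2020)
20. Louf, B., McDiarmid, C., Skerman, F.: Modularity and graph expansion. In: Proc. ITCS (2024)
21. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43** (1991)
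22. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
23. Charikar, M., Wirth, A.: Maximizing quadratic programs: Extending Grothendieck's inequality. In: Proc. FOCS (2004)
24. Alon, N., Coja-Oghlan, A., Hàn, H., Kang, M., Rödl, V., Schacht, M.: Quasi-randomness and algorithmic regularity for graphs with general degree distributions. SIAM Journal on Computing **39** (2010)
25. Buhai, R.-D., Hua, Y., Steurer, D., Vári-Kakas, A.: Finding colorings in one-sided expanders. In: Proc. FOCS (2025)

## A Proofs for the Lower Bound

*Proof [of Lemma 1]* By Chernoff's bound, $m\ge n/2$ w.h.p. The sum $\sum_v\deg(v)^2$ is twice the number of paths with one or two edges. Its mean is at most $(d^2+d)n$. Its variance is $O(n)$, since only paths sharing an edge are dependent. So w.h.p. it is at most $2d^2n$. This gives $\sum_v\pi_v^2\le2d^2/n$. It also shows that at most $2d^2n/\Delta\le\alpha m/4$ edges touch a node of degree above $\Delta$.

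Note that $d^{3/\eta}=n^{3/8}$. The expected number of ordered pairs at distance at most $3/\eta$ is at most $n\sum_{j\le3/\eta}d^j\le2n^{11/8}$. The expected number of edges on cycles of length at most $3/\eta$ is at most $\sum_{j\le3/\eta}d^j/2\le n^{3/8}$. By Markov's inequality, w.h.p. these two counts are at most $n^{3/2}$ and $\alpha m/4$. Delete the edges on short cycles and those at nodes of degree above $\Delta$. The remaining graph $G_0$ satisfies (a) and (b).

Sets of at most $3/\eta$ nodes induce forests in $G_0$. For $3/\eta<j\le\sqrt n$, the probability that some $j$ nodes span at least $(1+\eta)j$ edges of $G$ is at most
$$\Big(\frac{en}j\Big)^j\Big(\frac{2dj}n\Big)^{(1+\eta)j}\le\big(4e\,d^2n^{-\eta/2}\big)^j\le\Big(\frac{11}{d^2}\Big)^j.$$
The sum over these $j$ tends to zero, which proves (c). $\square$

*Proof [of Lemma 2]* By Lemma 1(c), $\varphi(U)\le-\eta|U|$ whenever $|U|\le\sqrt n$.

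(a) Among the supersets of $K$ with at most $\sqrt n$ nodes that maximize $\varphi$, take a largest one, $U$. It is closed, and $-\eta|U|\ge\varphi(U)\ge\varphi(K)\ge-2|K|$.

(b) Non-empty sets of at most $\sqrt n$ nodes have $\varphi<0$, so $\emptyset$ is closed. An adjacent pair has $\varphi=-1-4\eta$, and a distant pair has $\varphi=-2-4\eta$. Let $U'$ be a proper superset of the pair. If $|U'|>3/\eta$, then $\varphi(U')<-3$. Otherwise $U'$ induces a forest with $j$ components, where $j\ge2$ for a distant pair, and $\varphi(U')=-j-2\eta|U'|$. In each case $\varphi$ has decreased.

(c) Let $Z$ be the set of nodes outside $U$ that are incident with $H$. It is non-empty. Call a node of $Z$ *plain* if it has degree two in $H$, and suppose the required path does not exist. Then, by Lemma 1(b), every cycle of $H$ has at least two non-plain nodes. Cutting $H$ at all non-plain nodes therefore splits it into $j$ paths, each with fewer than $4L$ edges.

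There are $|H|-j$ plain nodes. The other nodes of $Z$ have degree at least three, so there are at most $2j/3$ of them. Hence
$$|H|-|Z|\ge\frac j3\ge\frac{|H|}{12L}\ge2\eta|H|\ge2\eta|Z| .$$
This gives $\varphi(U\cup Z)\ge\varphi(U)$, although $U$ is closed. $\square$

*Proof [of Lemma 3]* Label the nodes of $G_0$ greedily with $1,\dots,\Delta^{D+1}$, so that distinct nodes at distance at most $D$ get different labels. Given a path $Q$, process its nodes by increasing label. *Select* a node unless an already selected node is fewer than $D$ steps away along $Q$. Selected nodes are at least $D$ steps apart, and every node is fewer than $D$ steps from a selected one.

By induction on $i$, the decision for a node with label $i$ depends only on the part of $Q$ within $iD$ steps. For large $n$ we have $\Delta^{D+1}D<L/2$. Call a path with $L$ edges a bar if the procedure, run on that path, selects its middle node. Then a subpath of $Q$ with $L$ edges is a bar exactly when its middle node is selected in $Q$.

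It follows that the middle nodes of the bars in a path are at least $D$ steps apart. The same holds in a cycle, because two closer bars would lie on a common subpath by Lemma 1(b). This gives (a). For (b), take the bar centered at a selected node fewer than $D$ steps from the middle of the path. $\square$

*Proof [of Lemma 4]* Expand each factor of (4) in characters. For $F:E(U')\to\Gamma$, write $\partial F(v):=\sum_{e\ni v}F(e)$. Then
$$p_{U'}(x)=\sum_Fc_{U'}(F)\prod_{v\in U'}\chi_{\partial F(v)}(x_v),\qquad c_{U'}(F):=\sum_{\mathcal B}(-1)^{|\mathcal B|}\prod_{e\in E(U')}\widehat{f_e^{\mathcal B}}(F(e)).$$
Averaging over the colors of $U'\setminus U$ keeps exactly the terms with $\partial F=0$ on $U'\setminus U$. Fix such an $F$.

Say that a charged bar in $G_0[U']$ *fits* if $F$ equals its charge on both pins. By (3), only sets of fitting bars contribute to $c_{U'}(F)$. Let $H$ consist of the edges in $E(U')\setminus E(U)$ that have $F\ne0$ or lie on a fitting bar.

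If $H$ is empty, then $F$ and all fitting bars are supported on $E(U)$. Since $\hat f(0)=1$, we get $c_{U'}(F)=c_U(F)$. It remains to show that if $H$ is non-empty, then $F$ is not supported on $E(U)$ and $c_{U'}(F)=0$.

A node outside $U$ cannot have exactly one edge with $F\ne0$, and every fitting bar ends in edges with $F\ne0$. So no node outside $U$ has degree one in $H$. Let $Q$ be the path provided by Lemma 2(c). As its inner nodes have degree two in $H$, two things follow.

- $F$ takes a constant value $\xi$ on $Q$.
- A fitting bar that contains a node of $Q$ more than $L$ steps from both ends is a subpath of $Q$, and hence has charge $\xi$.

If $\xi=0$, the middle edges of $Q$ belong to $H$ only because they lie on fitting bars. Those bars would have charge $0$, which is impossible. So $\xi\ne0$, and $F$ is not supported on $E(U)$.

Let $B_0$ be the bar in $Q$ given by Lemma 3(b), with charge $\xi$. It fits. Every fitting bar that meets $B_0$ is a subpath of $Q$ with charge $\xi$. Inserting or deleting $B_0$ is therefore an involution on the admissible sets of fitting bars.

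This involution changes $f_e^{\mathcal B}$ only on edges of $B_0$. On these edges $F(e)=\xi$, and all three functions in (3) have coefficient $\theta$ at $\xi$. The product of coefficients is thus unchanged, while the sign is reversed. Hence $c_{U'}(F)=0$. $\square$

*Proof [of Lemma 5]* Divide (4) by its term for $\mathcal B=\emptyset$, which is positive. Suppose the bars of $\mathcal B$ cover $t$ edges. They have at most $2|\mathcal B|$ pins, and $f\ge\alpha$. So the term for $\mathcal B$ now has absolute value at most $\theta^t\alpha^{-2|\mathcal B|}$.

This bound is multiplicative over the components of the union of $\mathcal B$. Each component is a path or cycle with at least $L$ edges and a single charge. Fix a possible component $Q$ with $t$ edges. By Lemma 3(a) and the choice of $D$, the sum of the bounds over all charges and all sets of bars in $Q$ is at most
$$w_Q:=r\,\theta^t(1+\alpha^{-2})^{2t/D}\le r\,e^{-3\alpha t/4}.$$

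By Lemma 1(b), two nodes are joined by at most one path of length at most $L$. So $Q$ is determined by its first node, every $L$-th node after it, and its last node. These are at most $3t/L$ nodes. Hence $G_0[U]$ contains at most $|U|^{3t/L}\le e^{\alpha t/4}$ paths and cycles with $t$ edges, and
$$\sum_Qw_Q\le r\sum_{t\ge L}e^{-\alpha t/2}=o(1).$$
The terms with $\mathcal B\ne\emptyset$ therefore have total absolute value at most $\prod_Q(1+w_Q)-1<1$. $\square$

*Proof [of Lemma 6]* Put $N:=\nu^{24}$, and name $\nu N$ of the $n$ nodes by the pairs in $[\nu]\times[N]$. For $a\in[N]^\nu$, let $G_a$ be the copy of $G$ on the nodes $(v,a_v)$. For $y\in\Gamma^{[\nu]\times[N]}$, let $\mathcal C_y$ be the clustering by color, where unnamed nodes get color $0$.

The modularity of $\mathcal C_y$ in $G_a$ depends only on $z:=(y_{v,a_v})_v\in\Gamma^\nu$. Write $h(z):=c-q_{G_a}(\mathcal C_y)$. As in [21], Farkas' lemma expresses $c-\ell_{G_a}$ on $P$ as a non-negative combination of $1$ and the $R$ slacks. Thus
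$$h(z)=\sum_{i=0}^RA_i(a)B_i(y)\qquad\text{with }A_i,B_i\ge0.\tag{9}$$
Since $c\le1$, we have $h\le3/2$. Hence $\max A_i\cdot\max B_i\le3/2$ for each $i$.

Let $\tilde{\mathbb E}$ denote expectation under the local coloring $x$. For $\xi\in\Gamma^\nu$, let $|\xi|$ be the size of its support and $\chi_\xi(z):=\prod_v\chi_{\xi_v}(z_v)$. Define
$$\mu(z):=\sum_{|\xi|\le k}\tilde{\mathbb E}[\chi_\xi(x)]\,\chi_\xi(z).$$
Then $|\mu|\le\nu^{2k}$. For uniform $a$ and $y$, the vector $z$ is uniform, and $\mathbb E[\mu(z)h(z)]=c-q_G(X)\le-\gamma$. We claim that all sets $A$ of vectors $a$ and $B$ of colorings $y$ satisfy
$$\mathbb E\big[\mu(z)\mathbf 1_A(a)\mathbf 1_B(y)\big]\ge-\nu^{-k/2}.\tag{10}$$
Integrating (10) over the level sets of the functions in (9) gives $-\gamma\ge-\frac32(R+1)\nu^{-k/2}$, which proves the lemma.

To prove (10), put $\rho:=N^{-k/8}=\nu^{-3k}$. As long as the remaining part of $A$ has density at least $\rho$, choose an inclusion-maximal set $I\subseteq[\nu]$ such that some value of $a_I$ has probability at least $N^{-|I|/2}$ in that part. Remove the piece $A'$ of vectors with this value. The density of $A'$ lies between $\rho N^{-|I|/2}$ and $N^{-|I|}$, so $|I|\le k/4$. By maximality, for every $J$ disjoint from $I$, each value of $a_J$ has probability at most $N^{-|J|/2}$ in $A'$.

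For $a\in A'$, the vector $z_I$ depends only on $y$. Split $B$ according to its value into at most $r^{|I|}\le\nu^{k/4}$ pieces $B'$. Discard the rectangles $A'\times B'$ in which $B'$ has density below $\rho$, and also the final remainder of $A$. The discarded pairs have measure at most $2\nu^{k/4}\rho$. They contribute at least $-2\nu^{-3k/4}$ to (10).

Consider a remaining rectangle $A'\times B'$, on which $z_I=\zeta$. Let $\xi$ have support $J$ disjoint from $I$, with $j:=|J|\ge1$. The function $g(y):=\mathbb E_{a\in A'}\chi_\xi(z)$ is a multilinear polynomial of degree $j$ in the independent uniform signs $\chi_{\xi_v}(y_{v,i})$. Its coefficients are the probabilities of the values of $a_J$, so $\|g\|_2\le N^{-j/4}=\nu^{-6j}$.

Hypercontractivity [22, Chap. 9] states that $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for $p\ge2$. Together with Hölder's inequality for $p=\nu$, this gives
$$\big|\mathbb E_{A'\times B'}\chi_\xi(z)\big|\le\rho^{-1/\nu}\|g\|_\nu\le2\nu^{j/2}\nu^{-6j}\le\nu^{-5j}.$$
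There are at most $\nu^{2j}$ vectors $\xi$ with $|\xi|=j$.

With $z_I=\zeta$ fixed, write $\mu(z)=\sum_\xi\mu_\xi\chi_\xi(z)$, where $\xi$ is supported outside $I$. Always $|\mu_\xi|\le r^{|I|}\le\nu^{k/4}$. For $|\xi|\le k/2$ the truncation in the definition of $\mu$ has no effect, so
$$\mu_\xi=r^{|I|}\,\tilde{\mathbb E}\big[\mathbf 1[x_I=\zeta]\,\chi_\xi(x)\big].$$
This expectation is taken under a true distribution on at most $k$ nodes, so $|\mu_\xi|\le\mu_0$. The average of $\mu$ on $A'\times B'$ is therefore at least
$$\mu_0\Big(1-\sum_{j\ge1}\nu^{-3j}\Big)-\nu^{k/4}\sum_{j>k/2}\nu^{-3j}\ge-2\nu^{-5k/4}.$$
The rectangles are disjoint, so the left-hand side of (10) is at least $-4\nu^{-3k/4}\ge-\nu^{-k/2}$. $\square$

## B Proofs for the Upper Bound

*Proof [of Lemma 7]* We may assume $\|a\|_1=1$. Draw $k$ nodes independently, choosing $u$ with probability $|a_u|$. Let $b$ be the sum of their unit vectors, each with the sign of the corresponding entry of $a$. By (5),
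$$0\le\mathbb E[b^{\mathsf T}Xb]=k+k(k-1)\,a^{\mathsf T}Xa.\qquad\square$$

*Proof [of Lemma 8]* Ignore isolated nodes, and let $s_0$ be a sufficiently small absolute constant.

*Case $s>s_0$.* Start with the single part $V$. While some part induces a graph with more than $m/100$ edges and a cut of conductance below $1/100$, split it along that cut. Charge the cut edges to the side of smaller volume, at most $\deg(v)/100$ to each node $v$. That side keeps at most half the edges of the part, so no node is charged more than seven times. In total, at most $0.14m$ edges are cut.

If every final part had at most $m/100$ edges, each would have $\pi$-measure at most $0.08$. The modularity would then be at least $0.86-0.08>1/2$. So some part has more than $m/100$ edges and conductance at least $1/100$. By Cheeger's inequality, the non-trivial eigenvalues of its lazy walk lie in $[0,1-1/40000]$. It suffices to choose $c_1\le1/8$ with $s_0^{c_1}\ge1-1/40000$.

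*Case $s\le s_0$.* We combine the truncation of [23] with the duality argument of [24]. Let $B:=W-\pi\pi^{\mathsf T}$. For $x\in\{-1,1\}^V$, the value $x^{\mathsf T}Bx$ is twice the modularity of the corresponding cut. Independent rounding therefore gives
$$x^{\mathsf T}Bx\le2s+\sum_v\pi_v^2\le3s\qquad\text{for all }x\in[-1,1]^V.$$
Moreover, $|x^{\mathsf T}By|\le\|x\|_\pi\|y\|_\pi$, where $\|x\|_\pi^2:=\sum_v\pi_vx_v^2$.

Let $Y$ be positive semidefinite with $Y_{vv}\le1$. Let $g$ be a centered Gaussian vector with covariance $Y$, and let $g'$ be its truncation to $[-t,t]^V$, where $t:=s^{-1/3}$. Since $|g_v-g'_v|\le g_v^2/t$, we have $\mathbb E\|g-g'\|_\pi^2\le3/t^2$. Also $\mathbb E\|g+g'\|_\pi^2\le4$. Hence
$$\langle B,Y\rangle=\mathbb E\,g'^{\mathsf T}Bg'+\mathbb E\,(g-g')^{\mathsf T}B(g+g')\le3st^2+4/t=7s^{1/3}.$$
By semidefinite duality, there is a vector $y\ge0$ with $B\preceq\operatorname{diag}(y)$ and $\sum_vy_v\le7s^{1/3}$.

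Delete the nodes with $y_v>56s^{1/3}\pi_v$. They have $\pi$-measure at most $1/8$, so at most $m/4$ edges are lost. Then repeatedly delete nodes that have kept less than a quarter of their original degree. This loses at most $m/2$ further edges. The remaining graph $H$ has at least $m/4$ edges.

Let $A_H$ be its adjacency matrix. Every vector $x$ on $H$ with $\sum_v\pi_vx_v=0$ satisfies
$$x^{\mathsf T}A_Hx\le56s^{1/3}\sum_v\deg_G(v)x_v^2\le\lambda\sum_v\deg_H(v)x_v^2,\qquad\lambda:=224s^{1/3}.$$
By the Courant–Fischer theorem, the simple walk on $H$ has second largest eigenvalue at most $\lambda$.

For the negative eigenvalues we use the tensoring argument of [25]. Suppose $j\ge1$ eigenvalues lie below $-\sqrt{2\lambda}$. Let $\phi(v)\in\mathbb R^j$ list the values of corresponding orthonormal eigenfunctions. Put $\Psi(v):=\phi(v)\phi(v)^{\mathsf T}/|\phi(v)|$, with $\Psi(v):=0$ if $\phi(v)=0$. Expectations refer to a stationary step $(u,v)$ of the walk, and matrices carry the Frobenius norm.

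We have $\mathbb E\|\Psi\|^2=\mathbb E|\phi|^2=j$. For every matrix $Z$ of norm one, $\langle Z,\mathbb E\Psi\rangle\le\mathbb E|Z\phi|\le1$, so $\|\mathbb E\Psi\|\le1$. By Cauchy–Schwarz and the bound on the second eigenvalue,
$$2\lambda j^2\le\big(\mathbb E\langle\phi(u),\phi(v)\rangle\big)^2\le\mathbb E\langle\Psi(u),\Psi(v)\rangle\cdot\mathbb E\big[|\phi(u)||\phi(v)|\big]\le(1+\lambda j)\,j .$$
Thus $j\le1/\lambda\le1/s$. For small enough $s_0$ we have $\lambda\le\sqrt{2\lambda}\le s^{1/8}\le\tau$, which completes the proof. $\square$
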